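# SLOW CRITICS AND THE LIMITS OF ALGORITHMIC COLLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor-critic algorithms play a discounted stochastic game and condition on a common finite state variable. Their critics make temporal-difference updates with a common stepsize. Their actors have vanishing swap regret over spans in which the critics barely move. If the support of the public signal does not depend on actions, the empirical distribution of play almost surely approaches the set of stationary outcomes of perfect public correlated equilibria. This holds for every state variable and initial condition, whether or not policies converge, and it is robust to small errors uniformly over state variables. In repeated games with full support, no smaller closed set has this robust property. For one payoff-based algorithm, the support condition is unnecessary. In a linear Cournot market with sufficient capacity and a full-support price distribution that is affine in output, average play approaches the Cournot outcome at every discount factor. The main result can fail when critics use different stepsizes.

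## 1. THE ALGORITHM CLASS

Possnig (2023) shows that the state variable used by competing algorithms can decide whether they learn to collude. That paper and its online appendix determine whether a given equilibrium is learned with positive or zero probability. The test must be repeated for each state variable, and it does not bound what algorithms earn when they fail to converge.

This paper asks which outcomes can arise across *all* state variables, convergent or not. I answer this for actor-critic algorithms whose critics are slower than their actors and share a stepsize. Possnig's actor-critic Q-learning (ACQ) rule has the opposite ordering of speeds and is not covered.

There are $N$ agents with discount factor $\delta\in(0,1)$. Agent $i$ acts in $\mathbf X_i$, a finite set or a compact interval, and $\mathbf X=\times_i\mathbf X_i$. There is a finite set $\Omega$ of physical states and a finite set $Y$ of public signals. When $x$ is played at $\omega$, agent $i$ receives a reward in $[0,1]$ with mean $u^i(\omega,x)$, and a signal is drawn from $q(\cdot\mid\omega,x)$. Both $u$ and $q$ are continuous in $x$. The signal $y$ determines the next physical state $\omega(y)$.

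Let $Y(\omega)$ be the set of signals that have positive probability at $\omega$ under some action profile. A *repeated game* has $|\Omega|=1$. Throughout, $\|\cdot\|$ is the maximum norm.

DEFINITION 1: A *state variable* consists of a finite set $S$, a label $\omega(s)\in\Omega$ for each $s\in S$, and, for each $(s,y)$, a distribution $T(\cdot\mid s,y)$ over states with label $\omega(y)$.

This covers bounded recall, finite automata and randomized data feeds. In period $n\ge1$, agents observe $s_n$ and choose $x_n$. Let $\mathcal F_n$ contain everything up to and including that choice. Given $\mathcal F_n$, the reward $r^i_n$ has mean $u^i(\omega(s_n),x_n)$, the signal $y_n$ has law $q(\cdot\mid\omega(s_n),x_n)$, and $s_{n+1}$ is drawn from $T(\cdot\mid s_n,y_n)$.

DEFINITION 2: Agent $i$'s *critic* is a table $V^i_n\in[0,1]^S$, initialized arbitrarily. Only the visited entry is updated:

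$$V^i_{n+1}(s_n)=V^i_n(s_n)+\alpha_n\big[G^i_n-V^i_n(s_n)+e^i_n\big],\qquad G^i_n=(1-\delta)r^i_n+\delta V^i_n(s_{n+1}).\tag{1}$$

The error $e^i_n$ is any $\mathcal F_{n+1}$-measurable variable with $G^i_n+e^i_n\in[0,1]$.

The following is maintained except in Section 3.2.

ASSUMPTION 1—Common stepsizes: All critics use the same nonincreasing sequence $\alpha_n\in(0,1]$, with $\sum_n\alpha_n^2<\infty$ and $1/\alpha_{n+1}-1/\alpha_n\to0$.

This implies $n\alpha_n\to\infty$. It holds for $\alpha_n=n^{-\kappa}$ with $1/2<\kappa<1$.

Continuation values $w:Y\to[0,1]^N$ define an *auxiliary game* with payoff vector

$$g(\omega,x,w)=(1-\delta)u(\omega,x)+\delta\sum_y q(y\mid\omega,x)\,w(y).$$

A profile of tables $V$ induces continuation values $w[V,s](y)=\sum_{s'}T(s'\mid s,y)V(s')$. Write $g_n(x)=g(\omega(s_n),x,w[V_n,s_n])$, so that $\mathbb E[G_n\mid\mathcal F_n]=g_n(x_n)$.

Actors are restricted only by their performance in these games. Given $\gamma\in(0,1)$, cut time into consecutive *windows* $B_0,B_1,\dots$. The window $B_m$ starts at $n_m$ and has length $\ell_m=\lceil\gamma/\alpha_{n_m}\rceil$. Put $t_M=\sum_{m\le M}\ell_m$. For a continuous map $\phi:\mathbf X_i\to\mathbf X_i$, define the swap regret

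$$R^i_m(s,\phi)=\sum_{n\in B_m:\,s_n=s}\big[g^i_n(\phi(x^i_n),x^{-i}_n)-g^i_n(x_n)\big].$$

DEFINITION 3: Agent $i$ is a *$\gamma$-learner* if its critic follows (1) and, almost surely,

(i) $\limsup_n\frac1n\sum_{k\le n}|e^i_k|\le\gamma$;

(ii) $\limsup_M\frac1{t_M}\sum_{m\le M}\sum_s[R^i_m(s,\phi)]^+\le\gamma$ for every continuous $\phi$.

It is an *exact learner* if it is a $\gamma$-learner for every $\gamma\in(0,1)$.

REMARK 1: Agents may use different actors, and they need not know the windows. The errors need not be smooth or vanish. For example, a critic with stepsize between $(1-\gamma)\alpha_n$ and $\alpha_n$ can be written as (1) with $|e^i_n|\le\gamma$.

### 1.1. *A Payoff-Based Algorithm*

The following algorithm observes only the state and its own actions and rewards. Its critic is (1) with $e^i_n=0$ and $\alpha_n=n^{-3/5}$. Its actor is the regret procedure of Hart and Mas-Colell (2000, Section 3), with restarts and importance weighting (cf. Hart and Mas-Colell (2001)).

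*Epoch* $j$ consists of periods $j^2,\dots,(j+1)^2-1$. Set $\eta_j=1/\log(j+2)$. The menu $A$ is $\mathbf X_i$ if that set is finite, and otherwise a uniform grid of $\lceil\log(j+2)\rceil$ points. For each state the agent keeps a matrix $\Theta\in\mathbb R^{A\times A}$, reset to zero when an epoch begins. In each period it uses the matrix of the current state as follows.

1. Choose a probability vector $p$ with $\sum_a p_a\Theta^+_{ab}=p_b\sum_a\Theta^+_{ba}$ for all $b$. Any invariant law of the Markov chain with jump rates $\Theta^+_{ab}$ will do.
2. Draw $x^i_n$ from $\tilde p_a=(1-\eta_j)p_a+\eta_j/|A|$, independently of the other agents.
3. Put $\hat G_b=G^i_n\mathbf 1\{x^i_n=b\}/\tilde p_b$, and add $p_a(\hat G_b-\hat G_a)$ to each $\Theta_{ab}$.

Theorem 3 shows that this is an exact learner.

## 2. LONG-RUN OUTCOMES OF THE ALGORITHM CLASS

The equilibrium notion is that of Abreu et al. (1990), with public randomization and with correlation within each period.

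DEFINITION 4: A *device* has a standard Borel space $H$ of regimes. Each regime $h$ specifies, measurably, a physical state $\omega_h$, a law $\mu_h\in\Delta(\mathbf X)$, and for each $y\in Y(\omega_h)$ a law $K(\cdot\mid h,y)$ over regimes with physical state $\omega(y)$.

In each period the regime is announced publicly. A profile is drawn from $\mu_h$, and each agent is privately recommended its own action. After signal $y$, the next regime is drawn from $K(\cdot\mid h,y)$.

The device is a *perfect public correlated equilibrium* if, starting from any regime, no agent can raise its discounted payoff by any history-dependent deviation. A *stationary outcome* is the law of $(\omega_h,x)$ under obedient play when $h$ has an invariant distribution. Let $\mathcal E\subset\Delta(\Omega\times\mathbf X)$ be the set of stationary outcomes of such equilibria.

The set $\mathcal E$ depends only on the game and $\delta$. If every auxiliary game has a unique correlated equilibrium, private recommendations are redundant, and these are ordinary perfect public equilibria with public randomization.

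Let $\hat\nu_n$ be the empirical distribution of $(\omega(s_k),x_k)_{k\le n}$, and let $d$ metrize weak convergence.

ASSUMPTION 2—Constant support: $q(y\mid\omega,x)>0$ for all $\omega$, all $x$ and all $y\in Y(\omega)$.

### *Theorem 1*

THEOREM 1: *Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $\bar\gamma>0$, depending only on $\varepsilon$, the game and $\delta$, with the following property. For every state variable, every initial condition and every profile of $\gamma$-learners with $\gamma\le\bar\gamma$,*

$$\limsup_{n\to\infty}d(\hat\nu_n,\mathcal E)\le\varepsilon\quad\text{almost surely.}$$

*In particular, $d(\hat\nu_n,\mathcal E)\to0$ almost surely for exact learners.*

The theorem concerns frequencies. The policies may cycle forever and need not form an equilibrium at any date. Even so, the long-run prices and profits of exact learners are those of an equilibrium at the algorithms' own discount factor.

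PROOF: In an equilibrium, a promised value is an average of values delivered later. An entry of a critic is an average of values delivered earlier. Long-run frequencies do not record the order of dates, so both properties lead to the same inequality. I first show that this inequality characterizes $\mathcal E$, and then that learners satisfy it.

DEFINITION 5: A *decomposition* is a point $z=(\omega_z,\mu_z,w_z)$ of the compact metric space $Z=\Omega\times\Delta(\mathbf X)\times[0,1]^{N\times Y}$. Define the continuous functions

$$v(z)=\int g(\omega_z,x,w_z)\,d\mu_z,\qquad q_z(y)=\int q(y\mid\omega_z,x)\,d\mu_z,$$

$$D^i_\phi(z)=\int g^i\big(\omega_z,(\phi(x^i),x^{-i}),w_z\big)\,d\mu_z-v^i(z).$$

Call $z$ *obedient* if $D^i_\phi(z)\le0$ for all $i$ and all continuous $\phi$. For compact $\mathcal R\subset Z$, let

$$W_{\mathcal R}(\omega)=\operatorname{co}\{v(z):z\in\mathcal R,\ \omega_z=\omega\}.$$

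Call $\mathcal R$ *self-generating* if every $z\in\mathcal R$ is obedient and satisfies $w_z(y)\in W_{\mathcal R}(\omega(y))$ for all $y\in Y(\omega_z)$.

Let $\mathcal C$ be the set of functions $f:\Omega\times[0,1]^N\to[-1,1]$ that are convex and 1-Lipschitz in the second argument. Put

$$\Gamma f(z)=f(\omega_z,v(z))-\sum_y q_z(y)\,f(\omega(y),w_z(y)).$$

For $c\ge0$, let $\mathcal L_c$ be the compact set of $\Lambda\in\Delta(Z)$ such that

$$\int[D^i_\phi]^+\,d\Lambda\le c\quad\text{for all }i,\phi,\qquad\int\Gamma f\,d\Lambda\ge-c\quad\text{for all }f\in\mathcal C.\tag{2}$$

The *outcome* of $\Lambda$ is the law of $(\omega_z,x)$ when $z\sim\Lambda$ and $x\sim\mu_z$. It is continuous in $\Lambda$. If $\Lambda\in\mathcal L_0$, every point of its support is obedient.

PROPOSITION 1:

*(a) Every $\nu\in\mathcal E$ is the outcome of some $\Lambda\in\mathcal L_0$.*

*(b) If $\Lambda\in\mathcal L_0$ is carried by a self-generating set, its outcome belongs to $\mathcal E$.*

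*(c) Under Assumption 2, the support of every $\Lambda\in\mathcal L_0$ is self-generating.*

PROOF: (a) Let $v_h$ be the normalized payoff vector of the equilibrium started at $h$. Put $w_h(y)=\int v_{h'}K(dh'\mid h,y)$ for $y\in Y(\omega_h)$, and $w_h(y)=0$ otherwise. Then $z_h=(\omega_h,\mu_h,w_h)$ is obedient and $v(z_h)=v_h$. Let $\Lambda$ be the law of $z_h$ under the invariant distribution. Jensen's inequality and invariance give $\int\Gamma f\,d\Lambda\ge0$.

For (b) and (c), let $P^+$ be the law of $(\omega_z,v(z))$ under $\Lambda$. Let $P^-$ be the law of $(\omega(y),w_z(y))$ under $\Lambda(dz)q_z(y)$. By (2), $\int f\,dP^-\le\int f\,dP^+$ for all $f\in\mathcal C$. Taking $f$ to be plus or minus the indicator of a physical state shows that the two laws have the same marginal on $\Omega$. Every convex function on $\mathbb R^N$ is bounded and Lipschitz on the cube. Hence, conditional on each $\omega$ of positive mass, $P^-$ is below $P^+$ in the convex order.

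Strassen (1965, Theorem 8) states that if two laws on $\mathbb R^N$ with finite means are so ordered, there are random vectors $U^-,U^+$ with those laws and $\mathbb E[U^+\mid U^-]=U^-$. Apply this for each $\omega$. Then draw $z$ from its conditional law under $\Lambda$ given $(\omega_z,v(z))=(\omega,U^+)$.

This yields a kernel $K_0(dz\mid\omega,a)$ with $P^-K_0=\Lambda$. There is a Borel set $\mathcal G$ of full $P^-$-measure such that, for $(\omega,a)\in\mathcal G$,

$$K_0(\cdot\mid\omega,a)\text{ is carried by }\{z\in\operatorname{supp}\Lambda:\omega_z=\omega\},\qquad\int v(z)\,K_0(dz\mid\omega,a)=a.\tag{3}$$

(c) Under Assumption 2, $q_z(y)>0$ for all $y\in Y(\omega_z)$. By (3), $\Lambda$-almost every $z$ therefore satisfies $w_z(y)\in W_{\operatorname{supp}\Lambda}(\omega(y))$ for all such $y$. The set of these $z$ is closed, so it contains the support.

(b) Let $\mathcal R$ be the self-generating set, and use it as the space of regimes. When $(\omega(y),w_z(y))\in\mathcal G$, put $K(\cdot\mid z,y)=K_0(\cdot\mid\omega(y),w_z(y))$. Otherwise let $K(\cdot\mid z,y)$ be a lottery on $\mathcal R$ with physical state $\omega(y)$ and mean value $w_z(y)$. Such a lottery exists by self-generation. It can be chosen measurably, because a continuous surjection between compact metric spaces has a Borel right inverse.

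Since $P^-K_0=\Lambda$, the law $\Lambda$ is invariant. After every possible signal, the mean of $v$ at the next regime is $w_z(y)$. So $v$ is the bounded solution of the payoff recursion, and it equals the payoff from obedient play.

Every Borel map $\mathbf X_i\to\mathbf X_i$ is an almost-everywhere limit of continuous ones. Hence $D^i_\phi(z)\le0$ for Borel $\phi$ too. Given its past observations and its own randomization, a deviator applies such a map to its recommendation. So its expected current payoff, weighted by $1-\delta$, plus $\delta$ times the expected value of $v^i$ at the next regime is at most $v^i(z)$. Iterating bounds the payoff of every deviation by $v^i(z)$. *Q.E.D.*

Now consider $\gamma$-learners. Write $V^{(m)}=V_{n_m}$, and let $k_m(s)$ count the visits to $s$ in $B_m$. If $k_m(s)>0$, let $\mu_{m,s}$ be the empirical law of the action profiles at those visits. Define

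$$z_{m,s}=\big(\omega(s),\mu_{m,s},w[V^{(m)},s]\big).$$

Let $\Lambda_M$ put mass $k_m(s)/t_M$ on $z_{m,s}$, for $m\le M$ and $s\in S$. Its outcome is exactly $\hat\nu_{t_M}$.

PROPOSITION 2: *Under Assumption 1, almost surely every limit point of $\Lambda_M$ belongs to $\mathcal L_{(N+2)\gamma}$, and every limit point of $\hat\nu_n$ is the outcome of such a limit point.*

PROOF: By Assumption 1, $\ell_m$ is nondecreasing and tends to infinity, $\ell_M/t_M\to0$, and $\ell_m\alpha_n\to\gamma$ uniformly over $n\in B_m$. The second claim follows from $\ell_M/t_M\to0$ and compactness.

For any bounded martingale difference sequence $\xi_n$, the series $\sum\alpha_n\xi_n$ converges almost surely. Therefore

$$\sum_{n\in B_m}\xi_n=o(\ell_m).\tag{4}$$

Fix a sample path on which Definition 3 holds, and on which (4) holds for the finitely many sequences

$$\mathbf 1\{s_n=s\}\big(G^i_n-g^i_n(x_n)\big),\qquad\mathbf 1\{s_{n+1}=s\}-\mathbb P[s_{n+1}=s\mid\mathcal F_n].$$

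*Obedience.* For $n\in B_m$,

$$\|V_n-V^{(m)}\|\le(\ell_m-1)\alpha_{n_m}\le\gamma.\tag{5}$$

Hence $k_m(s)D^i_\phi(z_{m,s})\le R^i_m(s,\phi)+2\gamma k_m(s)$, and so $\limsup_M\int[D^i_\phi]^+d\Lambda_M\le3\gamma$.

*Delivered values.* Sum (1) over $B_m$ and stack the agents. By (4) and (5),

$$V^{(m+1)}(s)=V^{(m)}(s)+\frac{\gamma}{\ell_m}\Big[k_m(s)\big(v(z_{m,s})-V^{(m)}(s)\big)+\zeta_m(s)\Big],$$

where

$$\sum_s\|\zeta_m(s)\|\le2\gamma\ell_m+\sum_{n\in B_m}\|e_n\|+o(\ell_m).$$

The weight $\gamma k_m(s)/\ell_m$ lies in $[0,1]$ and is the same for all agents. This is where common stepsizes are used. Fix $f\in\mathcal C$ and write $f_s=f(\omega(s),\cdot)$. Convexity and the Lipschitz bound give

$$k_m(s)\big[f_s(v(z_{m,s}))-f_s(V^{(m)}(s))\big]\ge\frac{\ell_m}{\gamma}\big[f_s(V^{(m+1)}(s))-f_s(V^{(m)}(s))\big]-\|\zeta_m(s)\|.\tag{6}$$

*Promised values.* Within a window, arrivals at a state and visits to it differ by at most one. So (4) gives

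$$k_m(s')=\sum_s k_m(s)\sum_y q_{z_{m,s}}(y)\,T(s'\mid s,y)+o(\ell_m).$$

Multiply by $f_{s'}(V^{(m)}(s'))$, sum over $s'$, and apply Jensen's inequality to $T(\cdot\mid s,y)$:

$$\sum_s k_m(s)f_s(V^{(m)}(s))\ge\sum_s k_m(s)\sum_y q_{z_{m,s}}(y)\,f\big(\omega(y),w[V^{(m)},s](y)\big)-o(\ell_m).\tag{7}$$

*Telescoping.* Put $F_m=\sum_s f_s(V^{(m)}(s))$, so that $|F_m|\le|S|$. Adding (6) over $s$ and using (7),

$$\sum_s k_m(s)\,\Gamma f(z_{m,s})\ge\frac{\ell_m}{\gamma}(F_{m+1}-F_m)-2\gamma\ell_m-\sum_{n\in B_m}\|e_n\|-o(\ell_m).$$

Since $\ell_m$ is nondecreasing, summation by parts gives

$$\Big|\sum_{m\le M}\ell_m(F_{m+1}-F_m)\Big|\le2|S|\ell_M=o(t_M).$$

Thus $\liminf_M\int\Gamma f\,d\Lambda_M\ge-(N+2)\gamma$. Both bounds pass to limit points, because the integrands are continuous. *Q.E.D.*

To finish the proof of the theorem, note that the compact sets $\mathcal L_c$ decrease to $\mathcal L_0$ as $c\downarrow0$. By Proposition 1, the outcomes of $\mathcal L_0$ form exactly $\mathcal E$. So for some $c>0$, all outcomes of $\mathcal L_c$ are within $\varepsilon$ of $\mathcal E$. The definition of $\mathcal L_c$ involves neither a state variable nor an algorithm. Take $\bar\gamma=c/(N+2)$ and apply Proposition 2. *Q.E.D.*

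REMARK 2: One may regard $s$ as the physical state and $(y,s')$ as the signal. This preserves Assumption 2 and leaves the learners unchanged. So for exact learners the joint frequencies of states and actions also approach those of equilibria. If the state records the last $k$ prices, the long-run frequencies of $k$ prices and the ensuing actions cannot distinguish the algorithms from rational firms.

### *Theorem 2*

The next result shows that $\mathcal E$ cannot be replaced by a smaller closed set in Theorem 1.

THEOREM 2: *Consider a repeated game, and suppose Assumptions 1 and 2 hold. For every $\nu\in\mathcal E$ and $\gamma\in(0,1)$, there are a state variable and a profile of $\gamma$-learners with $e_n=0$ such that $\hat\nu_n\to\nu$ almost surely.*

PROOF: Discard signals that never occur. Take an equilibrium and an invariant law $\lambda$ with outcome $\nu$, and define $v_h,w_h$ as in Proposition 1(a). Let $\eta=\gamma(1-\delta)/12$. Partition $H$ into finitely many Borel cells on each of which $v_h$ and $w_h$ vary by at most $\eta$. Let $S$ consist of the cells of positive mass. Let $\mu_s$ and $V^*(s)$ be the $\lambda$-averages of $\mu_h$ and $v_h$ over $s$.

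Under stationary obedient play, let $T_0(s'\mid s,y)$ be the probability of moving to cell $s'$, given cell $s$ and signal $y$. Assumption 2 makes this well defined. Set

$$T(s'\mid s,y)=(1-\eta)T_0(s'\mid s,y)+\eta\lambda(s').$$

For each $s$, draw in advance an i.i.d. list of action profiles with law $\mu_s$. At the $k$th visit to $s$, each agent plays its component of the $k$th entry. The state is then an irreducible Markov chain with invariant law $\lambda(s)$. Hence $\hat\nu_n\to\sum_s\lambda(s)\mu_s=\nu$ almost surely.

It remains to bound regret. The mean of $V^*$ under $T_0(\cdot\mid s,y)$ is within $\eta$ of $\mathbb E[v_{h'}\mid s,y]=\mathbb E[w_h(y)\mid s,y]$. Consequently,

$$\|w[V^*,s]-w_h\|\le3\eta\qquad\text{for all }h\in s.$$

So $V^*$ solves the payoff recursion of $(\mu_s)$ up to $3\eta$, and the exact solution $V^\mu$ satisfies $\|V^\mu-V^*\|\le3\eta/(1-\delta)$. Therefore $\|w[V^\mu,s]-w_h\|\le\gamma/2$ for $h\in s$. Each $(\mu_h,w_h)$ is obedient, and $D^i_\phi$ is linear in $\mu$. It follows that $D^i_\phi(\mu_s,w[V^\mu,s])\le\gamma$.

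Asynchronous stochastic approximation of a maximum-norm contraction, with bounded martingale noise, converges almost surely if each coordinate's stepsizes have infinite sum and bounded sum of squares (Tsitsiklis (1994)). Here each state is entered with probability at least $\eta\lambda(s)$ in every period, so $V_n\to V^\mu$.

Applying (4) to the draws of action profiles now gives $R^i_m(s,\phi)\le\gamma k_m(s)+o(\ell_m)$. This holds almost surely for a countable dense set of maps $\phi$, and hence for all continuous $\phi$. By Fubini's theorem, some deterministic choice of the lists preserves these almost-sure statements, so no correlating device is needed during play. *Q.E.D.*

The actors in this proof are built for the target. The theorem describes the class and does not say that a given algorithm reaches every outcome.

Together, the two theorems give the exact worst case for a regulator or platform that knows the market but not the algorithms. Let $J:\mathbf X\to\mathbb R$ be continuous, for example the loss of consumer surplus. Let $J_\gamma$ be the smallest number that almost surely bounds $\limsup_n\frac1n\sum_{k\le n}J(x_k)$ for all state variables and all profiles of $\gamma$-learners.

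COROLLARY 1: *In a repeated game under Assumptions 1 and 2,*

$$\lim_{\gamma\to0}J_\gamma=\max_{\nu\in\mathcal E}\int J\,d\nu=\inf_f\ \max_{z\text{ obedient}}\Big\{\int J\,d\mu_z+\Gamma f(z)\Big\},$$

*where $f$ ranges over the convex Lipschitz functions on $[0,1]^N$.*

PROOF: The first equality combines Theorems 1 and 2. By Proposition 1, the middle term equals

$$\max_\Lambda\inf_f\int\Big[\int J\,d\mu_z+\Gamma f(z)\Big]\Lambda(dz),$$

with $\Lambda$ ranging over laws on obedient decompositions. Indeed, the infimum is $-\infty$ unless $\Lambda\in\mathcal L_0$, and then it is attained at $f=0$. The objective is continuous and affine in each argument, both domains are convex, and the first is compact. The minimax theorem of Sion (1958) therefore exchanges the two operations. *Q.E.D.*

### *Theorem 3*

Without Assumption 2, a deviation can lead to states with zero long-run frequency. Proposition 2 says nothing about values there. The exploration in Section 1.1 controls them.

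THEOREM 3: *Take any game of Section 1, any state variable and any initial condition. If all agents use the algorithm of Section 1.1, they are exact learners, and $d(\hat\nu_n,\mathcal E)\to0$ almost surely. Neither Assumption 2 nor irreducibility is required.*

This includes every finite discounted stochastic game and every finite repeated game with perfect monitoring.

PROOF: Let $\bar k_j(s)$ count the visits to $s$ in epoch $j$. I use the following consequence of Azuma's inequality. The sum over epoch $j$ of martingale differences bounded by $j^{o(1)}$ exceeds $j^{3/5}$ in absolute value with probability at most $\exp(-j^{1/5-o(1)})$. By Borel–Cantelli, any $j^{o(1)}$ such sums are all at most $j^{3/5}$ for large $j$, almost surely.

1) *Regret.* Fix $i$ and $s$. The choice of $p$ makes each increment of $\Theta$ orthogonal to $\Theta^+$. So the squared Euclidean norm of $\Theta^+$ grows by at most that of the increment, which is at most $|A|^3/\eta_j^2$. Hence $\Theta_{ab}\le j^{1/2+o(1)}$ throughout the epoch.

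Put $\Delta_n(a,b)=g^i_n(b,x^{-i}_n)-g^i_n(a,x^{-i}_n)$. Given the past and $x^{-i}_n$, the estimate $\hat G_b$ has mean $g^i_n(b,x^{-i}_n)$. At a visit to $s$, therefore,

$$\mathbf 1\{x^i_n=a\}\Delta_n(a,b)=p_a(\hat G_b-\hat G_a)+(\tilde p_a-p_a)\Delta_n(a,b)+\xi_n(a,b),$$

where $\xi_n(a,b)$ is a martingale difference bounded by $2+|A|/\eta_j$.

Take $b$ to be the menu point nearest to $\phi(a)$, and sum over $a$ and over the epoch. We have $\sum_a|\tilde p_a-p_a|\le2\eta_j$. Rounding costs $o(1)$ per visit, by uniform continuity of $g$. So for large $j$, uniformly in $\phi$,

$$\text{regret at }s\text{ in epoch }j\ \le\ o(1)\,\bar k_j(s)+j^{2/3}.\tag{8}$$

Around period $n$, epochs have length of order $n^{1/2}$ and windows have length of order $n^{3/5}$. Each window thus consists of whole epochs and $o(\ell_m)$ other periods. By (8), $[R^i_m(s,\phi)]^+=o(\ell_m)$ for every $\gamma$. The agents are exact learners.

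2) *Coverage.* Draw an edge from $s$ to $s'$ if $T(s'\mid s,y)>0$ for some $y\in Y(\omega(s))$. All agents explore at once with probability $\eta_j^N$. The uniform laws on their menus converge to laws of full support, and $q$ is continuous. So there is $c\in(0,1]$ such that, for large $j$, each edge out of the current state is followed with conditional probability at least $c\eta_j^N$.

Any state reachable from the current one is then visited within a stretch of $|S|$ periods with conditional probability at least $(c\eta_j^N)^{|S|}=j^{-o(1)}$. The process therefore almost surely enters a closed communicating class $S_\infty$ of this graph. Splitting each epoch into such stretches and using the martingale bound gives, for large $j$,

$$\bar k_j(s)\ge j^{9/10}\qquad\text{for all }s\in S_\infty.\tag{9}$$

3) *Self-generation.* Let $W(\omega)$ be the convex hull of all limit points of $V_n(s)$, over $s\in S_\infty$ with label $\omega$. Define the compact set

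$$\mathcal Q=\{z:w_z(y)\in W(\omega(y))\text{ for all }y\in Y(\omega_z)\},$$

and let $\mathcal R$ be its obedient part. I claim that $W(\omega)\subset W_{\mathcal R}(\omega)$ for every $\omega$, so that $\mathcal R$ is self-generating.

Fix $s\in S_\infty$. Let $\bar V_j$ be the tables at the start of epoch $j$. Let $\bar z_j$ consist of $\omega(s)$, the empirical play at $s$ in that epoch, and $w[\bar V_j,s]$. Tables move by at most $(2j+1)j^{-6/5}\to0$ within the epoch. By (8) and (9), every limit point of $\bar z_j$ is obedient. It also lies in $\mathcal Q$, because $S_\infty$ is closed. So $v(\bar z_j)$ approaches $W_{\mathcal R}(\omega(s))$.

During the epoch, $\alpha_n=j^{-6/5}(1+o(1))$, and the noise $G_n-g_n(x_n)$ at $s$ sums to $O(j^{3/5})=o(\bar k_j(s))$. Hence (1) gives

$$\bar V_{j+1}(s)=(1-\theta_j)\bar V_j(s)+\theta_j\big[v(\bar z_j)+o(1)\big],\qquad\theta_j=\bar k_j(s)j^{-6/5}.$$

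Here $\theta_j\to0$, and $\sum_j\theta_j=\infty$ by (9). The distance $d_j$ from $\bar V_j(s)$ to the convex set $W_{\mathcal R}(\omega(s))$ satisfies $d_{j+1}\le(1-\theta_j)d_j+o(\theta_j)$. So $d_j\to0$, which proves the claim.

4) *Conclusion.* Let $\nu$ be a limit point of $\hat\nu_n$. For each $\gamma=1/2,1/3,\dots$, Proposition 2 supplies a limit point $\Lambda^\gamma\in\mathcal L_{(N+2)\gamma}$ of $\Lambda_M$ with outcome $\nu$. It is carried by $\mathcal Q$, since all limit points of the $z_{m,s}$ lie there. A limit point of $\Lambda^\gamma$ as $\gamma\to0$ belongs to $\mathcal L_0$, has outcome $\nu$, and is carried by $\mathcal R$. By Proposition 1(b), $\nu\in\mathcal E$. *Q.E.D.*

## 3. EXAMPLES

### 3.1. *A Market Where No State Variable Leads These Learners to Collude*

Theorem 1 turns an impossibility result for equilibria into a global guarantee for learning. Consider a repeated Cournot market with $N\ge2$ firms. Quantities are $x^i\in[0,\bar x]$, total output is $X$, and expected profits are

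$$u^i(x)=x^i(b-X),\qquad0<b\le N\bar x.$$

The last inequality says that capacity suffices to drive the expected margin to zero. A common affine rescaling puts rewards in $[0,1]$ and changes nothing below.

The public signal is the price. Assume that its law $q(\cdot\mid X)$ has full support on $Y$ and is affine in $X$ on $[0,N\bar x]$. Affinity follows from linear expected demand whenever the price takes two values. Let $x^*$ be the Cournot profile, with each quantity equal to $b/(N+1)$.

THEOREM 4: *In this market, for every $\delta\in(0,1)$, the only element of $\mathcal E$ is the point mass at $x^*$. Under Assumption 1, for every state variable, initial condition and profile of exact learners,*

$$\frac1n\sum_{k\le n}\|x_k-x^*\|\to0\quad\text{almost surely.}$$

PROOF: The margin $p=b-X$ ranges over $\mathcal P=[b-N\bar x,b]$, which contains zero. Write the signal law as $q^0+pq^1$. This is a probability vector for every $p\in\mathcal P$.

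Fix an equilibrium and one of its regimes, with value $v$ and continuation values $w$. Put $\beta^i=\frac{\delta}{1-\delta}\,q^1\cdot w^i$. The auxiliary payoff is

$$g^i=(1-\delta)(x^i+\beta^i)p+\delta\,q^0\cdot w^i.$$

Up to the factor $1-\delta$, this game has the potential $\sum_i(b-\beta^i)x^i-\frac12X^2-\frac12\sum_i(x^i)^2$. A game with compact convex action sets, bounded payoffs and a smooth strictly concave potential has a unique correlated equilibrium, namely the maximizer of the potential (Neyman (1997)). So play in the regime is pure, and

$$x^i=\operatorname{proj}_{[0,\bar x]}(p-\beta^i).$$

1) *All firms have the same value.* For fixed $p$, the map $\beta\mapsto\beta+\operatorname{proj}_{[0,\bar x]}(p-\beta)$ is nondecreasing and 1-Lipschitz. So $(x^i+\beta^i)-(x^j+\beta^j)=\theta(\beta^i-\beta^j)$ for some $\theta\in[0,1]$. Hence

$$v^i-v^j=\delta\,(q^0+\theta pq^1)\cdot(w^i-w^j).$$

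Since $\theta p\in\mathcal P$, the weights form a probability vector. Continuation values are averages of regime values, so $\sup_h|v^i_h-v^j_h|\le\delta\sup_h|v^i_h-v^j_h|$. All firms therefore have the same $v$, $w$ and $\beta$ in each regime.

2) *That value is the Cournot profit.* Each firm produces $x(\beta)=\operatorname{proj}_{[0,\bar x]}\frac{b-\beta}{N+1}$. Put

$$\psi(\beta)=\big(x(\beta)+\beta\big)\big(b-Nx(\beta)\big),\qquad p^*=\frac b{N+1}.$$

The Cournot profit is $u^*=\psi(0)$. The projection is inactive on an interval containing zero. There $\psi(\beta)=p^2$ with $p=(b+N\beta)/(N+1)$, so

$$\psi(\beta)-\psi(0)=\beta\Big[\frac N{N+1}\,p+\frac1{N+1}\,Np^*\Big].$$

The bracket belongs to $\mathcal P$, since $p$ and $Np^*$ do. On either side of this interval, $\psi$ is affine with slope equal to an endpoint of $\mathcal P$. So for every $\beta$ there is $\hat p\in\mathcal P$ with $\psi(\beta)-u^*=\hat p\beta$. It follows that

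$$v-u^*=\delta\,(q^0+\hat pq^1)\cdot(w-u^*).$$

Taking suprema over regimes again gives $v_h=u^*$ for all $h$. Thus $w$ is constant, $\beta=0$, and $x=x^*$.

Repeating $x^*$ is an equilibrium, so $\mathcal E$ is as stated. The last claim follows from Theorem 1. *Q.E.D.*

### 3.2. *Critics With Different Stepsizes*

Common stepsizes cannot be dropped from Theorem 1. Take two agents with identical payoffs, actions $\{-1,0,1\}$, and $S=Y=\Omega=\{o,+,-\}$.

- At $o$, the payoff is $1-c_1|x^1|-c_2|x^2|$, where $0<c_1<c_2<\delta/8$. The next state is $+$ with probability $\frac12+\frac{x^1+x^2}8$, and $-$ otherwise.
- At $+$ and $-$, the payoff is one if $x=(1,1)$ and zero otherwise. The next state is $o$.

Assumption 2 holds. At $o$, agent $i$ maximizes

$$\tfrac{\delta}{8}\big(w^i(+)-w^i(-)\big)x^i-(1-\delta)c_i|x^i|.$$

In equilibrium $w^1=w^2$. Since $c_1<c_2$, no equilibrium plays $(0,1)$ or $(0,-1)$ at $o$.

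Give agent 1 the stepsize $n^{-9/10}$ and agent 2 the stepsize $n^{-3/5}$, with no errors. In the phase $j^4\le n<(j+1)^4$, put $\sigma=(-1)^j$. Let the agents play $(0,\sigma)$ at $o$, play $(1,1)$ at the state with sign $\sigma$, and play $(0,0)$ at the remaining state. Their actions at $+$ and $-$ are always best replies.

For each $\sigma$, a critic's mean dynamics move each entry toward its Bellman update at a positive rate. These dynamics contract in the maximum norm, and so does their average over $\sigma$.

Agent 2's stepsizes sum to order $n^{3/20}$ over a phase. Its table is therefore close to the true value of that phase in all but a vanishing fraction of periods. That value has $V(+)-V(-)=\sigma(1-\delta)$, which makes $x^2=\sigma$ strictly optimal.

Agent 1's stepsizes sum to order $n^{-3/20}$ over a phase, so its table follows the averaged dynamics. By symmetry, their rest point has $V(+)=V(-)$, which makes $x^1=0$ strictly optimal.

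Both agents thus play best replies in all but a vanishing fraction of periods, and Definition 3(ii) holds for any windows. Yet at every visit to $o$ they play a profile that no equilibrium uses.

## 4. DISCUSSION OF RELATED LITERATURE

The question comes from Possnig (2023), as do the focus on state variables and the allowance for persistent bias; see also Possnig (2026). His online appendix notes that platform design requires more than a test for positive or zero probability. Corollary 1 provides an exact worst case for the class studied here, though not a probability distribution over outcomes.

The closest recent work is D'Andrea and Light (2026). They also characterize the frequencies of nonconvergent learning in general stochastic games, and they prove a converse. Their critics track the current policy profile. Their limit is a new concept, Markov Bayes coarse correlated equilibrium, which rules out one-period deviations chosen before the recommendation is seen. The limit here is an equilibrium of the dynamic game, immune to arbitrary deviations after every public history. This is what allows results on repeated games to be applied uniformly over state variables. Theorem 3 also dispenses with the observed joint actions and the irreducibility used by their actor-critic algorithm. They obtain convergence rates, and I do not. The lists and the Fubini step in Theorem 2 follow their converse, which is in the spirit of Foster and Vohra (1997).

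Slow value updates are used for zero-sum games by Leslie et al. (2020) and Sayin et al. (2021). Zinkevich et al. (2005) read cycles of value iteration as nonstationary equilibria. Bai et al. (2020) and Jin et al. (2024) read a running average of targets as a lottery over past play, an idea that also underlies step 3 of Theorem 3. Their equilibrium is a policy assembled after episodic training. Propositions 1 and 2 concern what is actually played along a single trajectory, and so extend the conclusion of Foster and Vohra (1997) and Hart and Mas-Colell (2000) to discounted dynamic games.

Other procedures aim at equilibria that are stationary in the observed state, which are hard to compute (Daskalakis et al. (2023)). Hakami and Dehghan (2016) study a three-timescale scheme with tables indexed by joint actions. Wang and Wu (2026) use belief testing and random resampling. The equilibria in $\mathcal E$ are stationary only on an enlarged space of regimes, as in Duffie et al. (1994).

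Self-generation is due to Abreu et al. (1990), and Gan and Majumdar (2025) give a recent computational treatment with correlation. The inequality in (2) is related, for quadratic $f$, to the variance bound of Sugaya and Wolitzky (2023). The equilibrium part of Theorem 4 is in the tradition of Radner et al. (1986) and Sannikov and Skrzypacz (2007).

Ashkenazi-Golan et al. (2024) show that strict equilibria can be learned from nearby initial conditions, which bounds the set of learnable outcomes from within. Theorem 1 is an outer bound, for a different class. It does not cover the ordinary Q-learning of Calvano et al. (2020), which need not satisfy the regret condition and can sustain cooperation outside equilibrium (Banchio and Mantegazza (2022)).

## REFERENCES

ABREU, D., D. PEARCE, AND E. STACCHETTI (1990): "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring," *Econometrica*, 58, 1041–1063.

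ASHKENAZI-GOLAN, G., D. MERGONI CECCHELLI, E. PLUMB, AND C. POSSNIG (2024): "The Bounds of Algorithmic Collusion: Q-learning, Gradient Learning, and the Folk Theorem," arXiv:2411.12725.

BAI, Y., C. JIN, AND T. YU (2020): "Near-Optimal Reinforcement Learning with Self-Play," *Advances in Neural Information Processing Systems*, 33.

BANCHIO, M. AND G. MANTEGAZZA (2022): "Games of Artificial Intelligence: A Continuous-Time Approach," arXiv:2202.05946.

CALVANO, E., G. CALZOLARI, V. DENICOLÒ, AND S. PASTORELLO (2020): "Artificial Intelligence, Algorithmic Pricing, and Collusion," *American Economic Review*, 110, 3267–3297.

D'ANDREA, M. AND B. LIGHT (2026): "Equilibrium in Multi-Agent Reinforcement Learning," arXiv:2608.22840.

DASKALAKIS, C., N. GOLOWICH, AND K. ZHANG (2023): "The Complexity of Markov Equilibrium in Stochastic Games," *Conference on Learning Theory*.

DUFFIE, D., J. GEANAKOPLOS, A. MAS-COLELL, AND A. MCLENNAN (1994): "Stationary Markov Equilibria," *Econometrica*, 62, 745–781.

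FOSTER, D. AND R. VOHRA (1997): "Calibrated Learning and Correlated Equilibrium," *Games and Economic Behavior*, 21, 40–55.

GAN, J. AND R. MAJUMDAR (2025): "Value-Set Iteration: Computing Optimal Correlated Equilibria in Infinite-Horizon Multi-Player Stochastic Games," arXiv:2506.07186.

HAKAMI, V. AND M. DEHGHAN (2016): "Learning Stationary Correlated Equilibria in Constrained General-Sum Stochastic Games," *IEEE Transactions on Cybernetics*; arXiv:1402.1027.

HART, S. AND A. MAS-COLELL (2000): "A Simple Adaptive Procedure Leading to Correlated Equilibrium," *Econometrica*, 68, 1127–1150.

HART, S. AND A. MAS-COLELL (2001): "A Reinforcement Procedure Leading to Correlated Equilibrium," in *Economics Essays*, Springer, 181–200.

JIN, C., Q. LIU, Y. WANG, AND T. YU (2024): "V-Learning: A Simple, Efficient, Decentralized Algorithm for Multiagent Reinforcement Learning," *Mathematics of Operations Research*, 49.

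LESLIE, D., S. PERKINS, AND Z. XU (2020): "Best-Response Dynamics in Zero-Sum Stochastic Games," *Journal of Economic Theory*, 189, 105095.

NEYMAN, A. (1997): "Correlated Equilibrium and Potential Games," *International Journal of Game Theory*, 26, 223–227.

POSSNIG, C. (2023): "Reinforcement Learning and Collusion," with online appendix, manuscript, University of Waterloo.

POSSNIG, C. (2026): "Monitoring, Market Primitives, and the Stability of Algorithmic Collusion," Working Paper 26005, University of Waterloo.

RADNER, R., R. MYERSON, AND E. MASKIN (1986): "An Example of a Repeated Partnership Game with Discounting and with Uniformly Inefficient Equilibria," *Review of Economic Studies*, 53, 59–69.

SANNIKOV, Y. AND A. SKRZYPACZ (2007): "Impossibility of Collusion under Imperfect Monitoring with Flexible Production," *American Economic Review*, 97, 1794–1823.

SAYIN, M., K. ZHANG, D. LESLIE, T. BAŞAR, AND A. OZDAGLAR (2021): "Decentralized Q-learning in Zero-Sum Markov Games," *Advances in Neural Information Processing Systems*, 34.

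SION, M. (1958): "On General Minimax Theorems," *Pacific Journal of Mathematics*, 8, 171–176.

STRASSEN, V. (1965): "The Existence of Probability Measures with Given Marginals," *Annals of Mathematical Statistics*, 36, 423–439.

SUGAYA, T. AND A. WOLITZKY (2023): "Monitoring versus Discounting in Repeated Games," *Econometrica*, 91, 1727–1761.

TSITSIKLIS, J. (1994): "Asynchronous Stochastic Approximation and Q-Learning," *Machine Learning*, 16, 185–202.

WANG, H. AND M. WU (2026): "How Learning Selects Equilibria and When It Leads to Collusion," arXiv:2610.36306.

ZINKEVICH, M., A. GREENWALD, AND M. LITTMAN (2005): "Cyclic Equilibria in Markov Games," *Advances in Neural Information Processing Systems*, 18.
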